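# The Euclidean cost of large margins in hyperbolic space

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers in hyperbolic space are credited with better low-dimensional guarantees than their Euclidean counterparts. Yet every hyperbolic hyperplane is a Euclidean hyperplane in suitable coordinates, so the two families can differ only in their margins. We determine how large this difference is. For data in a ball of radius $r$ in $d$-dimensional hyperbolic space, we ask for one Euclidean feature map under which all classifiers of a given margin keep their normalized margin, up to a factor depending only on $d$. We construct such a map with $O(d\log r)$ features. For $d\ge5$ and large $r$, we prove that $\Omega(d\log r/\log d)$ features are necessary. In any fixed dimension, every feature map loses a factor exponential in $r$.

## 1 Introduction

Hyperbolic spaces represent hierarchical data in few dimensions. Weber et al. (2020) asked whether this economy also benefits classification. They analyzed the perceptron and adversarial training in the Lorentz model, and argued that a low embedding dimension gives better guarantees than a Euclidean embedding would.

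Their comparison uses one particular Euclidean embedding, and it treats the radius of the data as a constant. To see why the radius matters, suppose that the data lie in a ball of radius $r$ and have margin $\gamma$. Put
$$\delta=\frac{\sinh\gamma}{\cosh r},\qquad \ell=r-\gamma .$$
Here $\delta$ is the margin divided by the size of the data in ambient coordinates. Written out in full, the perceptron bound of Weber et al. (Appendix B.3) has order $\delta^{-2}e^{2\ell}$ in the worst case. It is the Euclidean bound of Novikoff (1962) for the ambient coordinates, which guarantee a normalized margin of order $\delta e^{-\ell}$.

Can better Euclidean coordinates remove the factor $e^{-\ell}$, and how many would be needed? Our contributions are:

(i) We construct a feature map of dimension $O(kd)$ with margin $\Omega(d^{-1/2}\delta\exp(-\ell/2^{k}))$ for all classifiers at once (Theorem 3.1). Hence $O(d\log\ell)$ features remove the exponential loss.

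(ii) For $d\ge5$, we prove that every feature map of dimension $D$ has margin at most $C_d\,\delta\exp(-\ell\, d^{-O(D/d)}/C_d)$ for some classifier (Theorem 4.1). The map may be nonlinear, discontinuous and adapted to the unlabeled data.

Contribution (ii) shows that hyperbolic classifiers have an advantage that no fixed number of Euclidean dimensions can offset. Contribution (i) shows how far such a separation can go: it is worth at most a factor $O(\log\ell)$ in dimension. The two dimension bounds match for each fixed $d\ge5$, and differ by $O(\log d)$ in general.

**Related work.** Hyperbolic large-margin classifiers were introduced by Cho et al. (2019). Tabaghi et al. (2021) showed that hyperbolic and Euclidean halfspaces both have VC dimension $d+1$. Chien et al. (2021) work in the tangent space at a point of the target hyperplane, so their features depend on the classifier. Yu and De Sa (2023) use Euclidean random features to approximate invariant kernels on hyperbolic space. The closest separation is due to Rawal and Vishwanath (2026). They show by a volume argument that bounded Euclidean embeddings of deep trees force large Lipschitz constants, while hyperbolic embeddings do not. Their comparison bounds only the Euclidean radius, whereas ours normalizes in both geometries.

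Embedding concept classes into large-margin halfspaces was studied by Ben-David et al. (2002). Bangachev et al. (2026) show that a margin $\mu$ on a set $\mathcal X$ can be nearly attained in dimension $O(\mu^{-2}\log|\mathcal X|)$, and they prove lower bounds by packing. In our setting that upper bound is exponential in $r$, while packing points or classifiers cannot force a dimension above $O(d)$. We know of no earlier lower bound for this problem that grows with $r$.

Our proofs borrow several tools. Lemma B.1 is an instance of the spectral bound on margins (Forster, 2002), and Hatami et al. (2020) bounded the margin of a low-dimensional arrangement in all dimensions. The periodic features are in the spirit of Assouad (1983). The regularized determinant in Appendix B.5 resembles the potential of Cesa-Bianchi et al. (2005).

## 2 Background and notation

### 2.1 Hyperbolic space

For $x,x'\in\mathbb R^{d+1}$, let $x*x'=x_0x_0'-\sum_{i\ge1}x_ix_i'$, and write $x_{\backslash0}=(x_1,\dots,x_d)$. We use the upper sheet $\mathbb L^d_+=\{x: x*x=1,\ x_0>0\}$ with distance $\operatorname{acosh}(x*x')$. The ball of radius $r$ about the origin is $\mathcal B_r=\{x\in\mathbb L^d_+:x_0\le\cosh r\}$. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure.

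### 2.2 Large-margin classification in hyperbolic space

A classifier is a vector in $\mathcal W=\{w:w*w=-1\}$. The signed distance from $x$ to its decision boundary is $\operatorname{asinh}(w*x)$ (Cho et al., 2019). Thus $w$ gives $x$ the label $y\in\{\pm1\}$ with margin $\gamma$ if $y(w*x)\ge\sinh\gamma$. Throughout, $0<\gamma<r$. Note that $\delta\le e^{-\ell}$.

### 2.3 Euclidean simulation

A *simulation* of dimension $D$ and margin $\mu$ is a pair of maps $\Phi$ and $\Psi$, from $\mathcal B_r$ and $\mathcal W$ into the unit ball of $\mathbb R^D$, such that
$$y(w*x)\ge\sinh\gamma\quad\Longrightarrow\quad y\langle\Phi(x),\Psi(w)\rangle\ge\mu$$
for all $x,w,y$. One map $\Phi$ serves every $w$, because the features are chosen before the target is known. A bias term can be absorbed at the cost of one dimension and a constant factor.

Let $\mu_D$ be the supremum of the attainable margins, and let $\mu_\infty$ be the same quantity for Hilbert space.

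## 3 Preserving the margin via multiscale features

We first show that each block of $4d$ additional features at least halves the exponent of the loss.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $k\ge0$,*
$$\mu_{(4k+1)d+2}\ \ge\ \frac{\delta}{C\sqrt d}\,\exp\Big(-\frac{\ell}{2^{k+1}-1}\Big),\qquad\text{and}\qquad \mu_\infty\ge\frac\delta C .$$

In the Poincaré model, a hyperplane far from the origin is a small Euclidean sphere, and global quadratic features resolve it poorly. We add periodic features that agree exactly with a magnified quadratic near the sphere. Periodicity creates false copies of the sphere, which the coarser blocks suppress. The periods can decrease doubly exponentially, so few blocks are needed. The proof is in Appendix A.

**Remark 3.2.** Perturbations with adversarial budget $\alpha<\gamma$ stay in $\mathcal B_{r+\alpha}$ and keep margin $\gamma-\alpha$. With these parameters, Theorem 3.1 also covers the adversarially enriched training sets of Weber et al.

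## 4 On the necessity of a growing dimension

Our main result is that the loss in Theorem 3.1 cannot be avoided.

**Theorem 4.1.** *There is an absolute constant $A$, and for each $d\ge5$ a constant $C_d$, such that for all $\ell\ge4$ and $D\ge1$,*
$$\mu_D\ \le\ C_d\,\delta\,\exp\Big(-\frac{\ell}{C_d\,d^{AD/d}}\Big).$$
*Moreover, $\mu_\infty\le A\delta$.*

We outline the argument here and give the full proof in Appendix B.

### 4.1 The hard instance

The data form a grid on a horosphere, on which hyperplanes cut out Euclidean balls of many sizes. Let $m=d-1$ and $\Delta=20\delta$, and let $B_1,B_2\subset\mathbb R^m$ be the centered balls of radii $1$ and $2$. Call $s$ a *scale* if $40e^{-\ell}\le s\le1$. Every scale satisfies $s\ge2\Delta$.

**Lemma 4.2.** *Given a simulation of dimension $D$ and margin $\mu$, there are Borel maps $\phi$ on $B_1$ and, for every scale $s$, $\psi_s$ on $B_2$, each taking finitely many values in the unit ball of $\mathbb R^D$, such that*
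$$\langle\phi(u),\psi_s(c)\rangle\ge\mu\ \text{ if }|u-c|\le s-\Delta,\qquad \langle\phi(u),\psi_s(c)\rangle\le-\mu\ \text{ if }|u-c|\ge s. \tag{4.1}$$

### 4.2 Smooth linear relations among the features

Extend $\psi_s$ by zero, and let $\theta$ be uniform on the unit sphere of $\mathbb R^m$. For $1\le j\le D$, define
$$v_{s,j}(u)=\mathbb E_\theta\big[\psi_s(u+s\theta)_j\ \psi_s(u+s\theta)\big]\in\mathbb R^D .$$
This averages classifiers whose boundaries pass through $u$, and it turns out to be almost orthogonal to $\phi(u)$. We call it an *annihilator of scale $s$*. Although $\phi$ and $\psi_s$ are arbitrary, spherical averaging makes annihilators regular.

Suppose that we have collected some independent annihilators, and that the classifiers of a much smaller scale lie in their span. Regularity then makes these classifiers almost constant across their own balls, so their margin is small. A large margin therefore produces a new annihilator, and $\mathbb R^D$ has room for only $D$ of them.

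To obtain the dependence on $d$, we add $\Omega(d)$ annihilators at closely spaced scales. Recently added annihilators vary too quickly for the argument above. However, while there are fewer than $m$ of them, there is a direction along which their variation has no effect (Lemma B.3). This suffices.

## 5 Dimension-margin trade-off

For $d\ge5$ and $\ell\ge4$, the two theorems give $\mu_\infty=\Theta(\delta)$ with absolute constants. This confirms that $\delta$ is the right benchmark. Let $D^*(K)$ be the least $D$ with $\mu_D\ge\delta/K$.

**Corollary 5.1.** *There is an absolute constant $C$ such that, for $d\ge5$, $\ell\ge\ell_0(d)$ and $C\sqrt d\le K\le e^{\sqrt\ell}$,*
$$\frac{d\log\ell}{C\log d}\ \le\ D^*(K)\ \le\ C\,d\log\ell .$$

*Proof.* For the upper bound, take $k=\lceil\log_2\ell\rceil$ in Theorem 3.1. If $\mu_D\ge\delta e^{-\sqrt\ell}$, Theorem 4.1 gives $d^{AD/d}\ge\ell/(C_d(\sqrt\ell+\log C_d))\ge\ell^{1/3}$ for large $\ell$. ∎

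| Features | Dimension | Perceptron guarantee $\mu^{-2}$ |
|---|---|---|
| Ambient coordinates (prior work) | $d+1$ | $O(\delta^{-2}e^{2\ell})$ |
| Any map (this paper) | fixed $D$ | at least $\delta^{-2}e^{\Omega(\ell)}$ |
| Multiscale map (this paper) | $O(d\log\ell)$ | $O(d\,\delta^{-2})$ |
| Best map (this paper) | unrestricted | $\Theta(\delta^{-2})$ |

*Table 1: Guarantees obtained from the Euclidean margin, for $d\ge5$ and $\ell\to\infty$. The constant in the second row depends on $d$ and $D$.*

The lower bound uses $\Phi$ only on a fixed set $\mathcal X$ of $\Theta_d(\delta^{1-d})$ points. Take $d=5$ and $\gamma=1$. The resulting classification problems are linearly separable in $\mathbb R^6$, but coming within a suitable constant factor of their best margin takes dimension $\Theta(\log\log|\mathcal X|)$.

## 6 Conclusion and future work

We compared hyperbolic classifiers with Euclidean classifiers on arbitrary features. For fixed $d\ge5$ and fixed margin, matching the hyperbolic margin takes a Euclidean dimension logarithmic in the radius. The lower bound concerns margins and the guarantees derived from them. It does not bound the number of mistakes of an arbitrary learner.

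Three questions remain open: (i) closing the factor $\log d$ in Corollary 5.1; (ii) determining the trade-off for $d\le4$; and (iii) finding good constants, since the constant $A$ in our proof is large.

## A Multiscale features

We prove Theorem 3.1. In this appendix, $C$ denotes absolute constants.

### A.1 Hyperplanes as spheres

For $x\in\mathcal B_r$, let $z=x_{\backslash0}/(1+x_0)$. Then $1-|z|^2=2/(1+x_0)\ge1/\cosh r$. Define
$$p_w(z)=(1-|z|^2)(w*x)=w_0(1+|z|^2)-2\langle w_{\backslash0},z\rangle .$$
If $y(w*x)\ge\sinh\gamma$, then $y\,p_w(z)\ge\delta$.

Our feature maps have norm at most $C$ and contain the block $G_0(z)=(1,z,|z|^2)$. The *cost* of a linear function of the features is the norm of its weight vector. A function $f$ of cost $K$ with $yf\ge\delta$ on all examples of margin $\gamma$ gives margin $\delta/(CK)$ after normalization.

By symmetry assume $w_0\ge0$. Two cases are immediate.

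- If $w_0\le1$, take $f=p_w$, which has cost at most $\sqrt{10}$.
- If $w_0>\sinh\ell$, the origin has signed distance greater than $r-\gamma$. No point of $\mathcal B_r$ is then negative with margin $\gamma$, so take $f=1$.

In the remaining case, put $S=1/w_0\in[e^{-\ell},1)$ and $c=w_{\backslash0}/w_0$. Then $S\ge\delta$, $|c|^2=1+S^2\le2$, and
$$p_w(z)=(|z-c|^2-S^2)/S .$$

### A.2 Finite dimension

Let $\Lambda=\exp(\ell/(2^{k+1}-1))$, $K=2\sqrt d\,\Lambda$, and $L_i=d^{-1/2}2^{-i}\Lambda^{1-2^i}$ for $i\ge0$. Then
$$L_{i+1}\le L_i/2,\qquad 2^idL_i^2=KL_{i+1},\qquad L_{k+1}\le e^{-\ell}.$$
For $a\in\{0,1\}$, let $\operatorname{saw}_{i,a}(t)\in[-4L_i,4L_i)$ be congruent to $t-4aL_i$ modulo $8L_i$. For $1\le i\le k$, define
$$G_i(z)=d^{-1/2}\Big(\frac{\operatorname{saw}_{i,a}(z_l)}{L_i},\ \frac{\operatorname{saw}_{i,a}(z_l)^2}{L_i^2}\Big)_{l\le d,\ a\in\{0,1\}} .$$
The feature map $(2^{-i}G_i)_{0\le i\le k}$ has dimension $(4k+1)d+2$ and norm at most $C$.

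For each $i\ge1$ and $l$, choose $a=a(i,l)$ with $|\operatorname{saw}_{i,a}(c_l)|\le2L_i$. Set
$$Q_0(z)=|z-c|^2,\qquad Q_i(z)=\sum_l\big(\operatorname{saw}_{i,a}(z_l)-\operatorname{saw}_{i,a}(c_l)\big)^2 .$$
Each $Q_i$ is nonnegative and equals $|z-c|^2$ when $\|z-c\|_\infty<2L_i$. Expanding the squares shows that its cost is at most $C2^idL_i^2=CKL_{i+1}$.

Let $j\in\{0,\dots,k\}$ be least with $L_{j+1}\le S$. Put $\beta_j=1$ and $\beta_i=S^2/L_{i+1}^2$ for $i<j$. Then $\sum_{i<j}S/L_{i+1}\le2$ and $1\le\sum_{i\le j}\beta_i\le7/3$. The function
$$f=\frac1S\sum_{i\le j}\beta_i(Q_i-S^2)$$
has cost at most $CK\big(\sum_{i<j}S/L_{i+1}+L_{j+1}/S\big)+7S/3=O(K)$.

If $j=0$ or $\|z-c\|_\infty<2L_j$, then $f(z)=(\sum_i\beta_i)\,p_w(z)$, as required. Otherwise $|z-c|>S$, so $p_w(z)>0$. Let $i\ge0$ be least with $\|z-c\|_\infty\ge2L_{i+1}$. Then $i<j$ and $Q_i(z)=|z-c|^2\ge4L_{i+1}^2$. Hence $f(z)\ge(4-7/3)S\ge\delta$. This proves the first claim.

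### A.3 Unrestricted dimension

Let $\Gamma_j$ be a unit-norm feature map of the Gaussian kernel $\exp(-4^j|z-z'|^2)$. Use the features $G_0$ and $(2^{-j}\Gamma_j)_{j\ge0}$. Choose $j$ with $1/2<2^jS\le1$, and take
$$f(z)=2^{-j}\big(e^{-4^jS^2}-e^{-4^j|z-c|^2}\big),$$
which has cost at most $2$. If $y\,p_w(z)\ge\delta$, then $y(4^j|z-c|^2-4^jS^2)\ge4^jS\delta$. Since $4^jS\delta\le4^jS^2\le1$, we get $yf(z)\ge e^{-2}2^jS\delta\ge\delta/(2e^2)$. ∎

## B Lower bound

Fix a simulation of dimension $D$ and margin $\mu>0$, and put
$$\kappa=\mu/\Delta,\qquad \nu=(m-1)/2\ge3/2,\qquad \tau_0=\tfrac12|B_1|(4D)^{-2D-m}.$$
In this appendix, $C$ denotes constants depending only on $d$. We write $a\lesssim b$ for $a\le\exp(CD^C)\,b$. In particular, $\tau_0\gtrsim1$. No implied constant depends on $r$, $\gamma$ or the simulation.

For a matrix $V$, let $R_V$ be the orthogonal projection onto $\ker V^T$. Let $\sigma_{\min}(V)=\min_{|z|=1}|Vz|$ and $\operatorname{vol}V=\det(V^TV)^{1/2}$. A matrix without columns has volume $1$ and $\sigma_{\min}=\infty$.

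### B.1 Proof of Lemma 4.2

Let $h=3/\cosh r\le6e^{-\ell}$. For $u,c\in\mathbb R^m$ and $t\ge h$, put $\rho=\sqrt{t^2+h^2}$ and
$$x(u)=\frac{(1+h^2+|u|^2,\ 2u,\ 1-h^2-|u|^2)}{2h},\qquad w(c,t)=-\frac{(1+|c|^2-\rho^2,\ 2c,\ 1-|c|^2+\rho^2)}{2\rho}.$$
Direct computation gives $w(c,t)\in\mathcal W$, $x(u)\in\mathcal B_r$ for $|u|\le2$, and
$$w(c,t)*x(u)=\frac{t^2-|u-c|^2}{2\rho h}.$$
Since $\rho\le\sqrt2\,t$, this has absolute value at least $\sinh\gamma$ whenever $\big|t-|u-c|\big|\ge3h\sinh\gamma=9\delta$.

Let $[u]$ be the coordinatewise rounding of $u$ to $(\delta/\sqrt m)\mathbb Z^m$, so that $|[u]-u|\le\delta/2$. Set $\phi(u)=\Phi(x([u]))$ and $\psi_s(c)=\Psi(w([c],s-10\delta))$. Here $s-10\delta\ge h$, and (4.1) follows. ∎

### B.2 Spherical averages

Let $T_sg(u)=\mathbb E_\theta\, g(u+s\theta)$. Its Fourier multiplier is $\mathfrak m(s\xi)$, where $\mathfrak m(\xi)=\mathbb E_\theta e^{i\langle\xi,\theta\rangle}$ satisfies
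$$|\mathfrak m(\xi)|+|\nabla\mathfrak m(\xi)|\le C(1+|\xi|)^{-\nu} \tag{B.1}$$
(Stein, 1993, Chapter VIII). Since $\nu\ge1$, Plancherel's theorem gives, for every scale $s$ and vector-valued $g$,
$$\|(T_{s-\Delta}-T_s)g\|_2\le C\frac\Delta s\|g\|_2,\qquad\|\nabla T_sg\|_2\le\frac Cs\|g\|_2. \tag{B.2}$$

**Lemma B.1.** *Let $E\subset B_1$ and $F\subset B_2$. Suppose that $\langle\phi(u),\psi_s(c)\rangle=\langle a(u),b(c)\rangle$ on $E\times F$, for bounded Borel maps $a,b$ into a Euclidean space. Then*
$$\int_E\mathbb E_\theta\big[1_F(u+s\theta)\,|\langle\phi(u),\psi_s(u+s\theta)\rangle|\big]\,du\ \le\ C\frac\Delta s\,\|a\|_\infty\|b\|_\infty\sqrt{|E||F|}.$$

*Proof.* By (4.1), the inner product is negative at distance $s$ and positive at distance $s-\Delta$. So the left side is at most $\langle1_Ea,(T_{s-\Delta}-T_s)(1_Fb)\rangle_{L^2}$. Apply (B.2). ∎

Taking $E=B_1$, $F=B_2$ and $s=1$ gives
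$$\kappa\le C. \tag{B.3}$$
This holds in Hilbert space too, because $\phi$ and $\psi_1$ take finitely many values. Restricting to $\mathbb L^5_+\subset\mathbb L^d_+$ makes the constant absolute, which proves the bound on $\mu_\infty$ in Theorem 4.1.

Tile $\mathbb R^m$ by cubes of side $L$. Let $\Pi_L$ be the $L^2$-projection, on each cube, onto polynomials of degree at most $m$. Let $\operatorname{osc}\Pi_Lv(u)$ be the oscillation of $\Pi_Lv$ on the cube containing $u$.

**Lemma B.2.** *An annihilator $v$ of scale $s$ satisfies $|v|\le1$ and*
$$\int_{B_1}|\langle\phi,v\rangle|\le C\Delta/s,\qquad\|v-\Pi_Lv\|_2\le C(L/s)^\nu,\qquad\|\operatorname{osc}\Pi_Lv\|_2\le CL/s .$$

*Proof.* The first bound follows from Lemma B.1 with $a=\phi$ and $b=\psi_s$.

For the second, split $v$ at frequency $1/L$. By (B.1), the high part has norm at most $C(L/s)^\nu$. The derivatives of order $m+1$ of the low part have norm at most $CL^{-m-1}(L/s)^\nu$. Apply the Poincaré inequality of order $m+1$ to the low part on each cube.

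For the third, norms on polynomials of degree at most $m$ are equivalent. The oscillation on a cube is therefore at most $C$ times the standard deviation of $v$ there. Apply the Poincaré inequality and (B.2). ∎

### B.3 Polynomial families of subspaces

We use two classical inequalities for a polynomial $q$ of degree at most $j$.

- **Remez** (Brudnyi and Ganzburg, 1973). If $K\subset\mathbb R^m$ is a convex body and $E\subset K$ has positive measure, then $\sup_K|q|\le(4m|K|/|E|)^j\sup_E|q|$.
- **Markov.** On $[0,1]^m$, we have $\sup|\partial_iq|\le2j^2\sup|q|$.

We also need a version for spheres. If $j\le CD$ and $E$ occupies a fraction $\tau\gtrsim1$ of a sphere $\Sigma$, then
$$\sup_\Sigma|q|\lesssim\sup_E|q|. \tag{B.4}$$
To see this, let $\pi:\mathbb R^{m-1}\to\Sigma$ be an inverse stereographic projection, with $\pi(0)$ any given point of $\Sigma$. The set $\pi^{-1}(E)$ has measure at least $\tau/C$ inside the ball of radius $C/\tau$. Apply the Remez inequality on that ball to the polynomial $(1+|z|^2)^jq(\pi(z))$.

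The next lemma assumes nothing about how fast $P_1$ varies.

**Lemma B.3.** *Let $N\le D+m$, $0<\epsilon\le1/2$, and $\tau\in(0,1)$ with $\tau\gtrsim1$. Let $P=[P_0,P_1]$ be a matrix with $N$ rows whose entries are polynomials of degree at most $m$ on $Q=[0,1]^m$, where $P_1$ has $k<m$ columns. Suppose that, for some $y_0\in Q$,*

- *$P(y_0)$ has independent columns and $P_0(y_0)$ has orthonormal columns;*
- *$\|P_0(y)-P_0(y_0)\|\le\epsilon$ for all $y\in Q$.*

*Then there are $\varrho\gtrsim1$ and $Q'\subset Q$ with $|Q\setminus Q'|\le\tau$ such that the following holds for all $x\in Q'$ and $0<t\le\varrho$.*

1. *$B(x,3t)\subset Q$, and $R_{P(y)}=\sum_\iota a_\iota(y)b_\iota$ on $B(x,t)$. There are at most $CD^m$ terms, $|a_\iota|\le2$, and the $b_\iota$ are constant matrices.*
2. *Suppose that $|\psi|\le1$, $|c-x|\le2t$, and $|R_{P(y)}\psi|\le\beta$ on at least a fraction $\tau$ of $\partial B(c,t)$. Then $|b_\iota\psi|\lesssim\beta+\epsilon t^2$ for every $\iota$.*

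*Proof.* **Step 1: A basis of the kernel.** Let $P_0$ have $n_0$ columns. After an orthogonal change of coordinates in $\mathbb R^N$, we have $P_0=\binom UW$ with $\|U-I\|\le\epsilon$ and $\|W\|\le\epsilon$. Every vector in $\ker P_0(y)^T$ has the form $(M(y)\xi',\xi')$, where $M=-U^{-T}W^T$. By Markov's inequality, $M$ and its first two derivatives are $\lesssim\epsilon$.

Among the maximal minors of $P$ that use the first $n_0$ rows, let $p$ have the largest supremum norm on $Q$. It is nonzero, since those rows are independent at $y_0$. Let $J$ be the set of its other $k$ rows.

For each row $e$ not used by $p$, let $\xi^e(y)\in\ker P(y)^T$ have coordinate $e$ equal to $1$ and all other unused coordinates equal to $0$. Where $p\ne0$, these vectors form a basis of the kernel. By Cramer's rule, $p\,\xi^e$ is a polynomial of degree at most $mN$. For $i\in J$, the coordinate $p_i=p\,\xi^e_i$ is, up to sign, another minor that uses the first $n_0$ rows. Hence $\sup|p_i|\le\sup|p|$.

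**Step 2: A direction of slow variation.** Fix $e$. The $k$ equations
$$\langle X,\ p\nabla p_i-p_i\nabla p\rangle=0,\qquad i\in J,$$
have $m>k$ unknowns. By Cramer's rule over the field of rational functions, they have a nonzero polynomial solution $X=X^e$ of degree at most $2m^2N$. Normalize it so that $\sup_Q|X|=1$, and let $\partial_X$ denote differentiation along $X$. Writing $\xi^e=(M\xi',\xi')$, we have $\partial_X\xi'=0$. Therefore
$$\partial_X^2\xi^e=\big((\partial_X^2M)\xi',\,0\big). \tag{B.5}$$

Consider the polynomials $p$, $g=\det P^TP$ and all the $|X^e|^2$. There are at most $N+2$ of them, and their degrees are at most $CD$. By the Remez inequality, outside a set of measure $\tau/2$ each has absolute value $\gtrsim$ its supremum norm. Remove that set and a boundary layer of measure $\tau/2$ to obtain $Q'$.

By Markov's inequality, there is $\varrho\gtrsim1$ such that, for $x\in Q'$, the ball $B(x,3\varrho)$ lies in $Q$ and each of these polynomials stays within a factor $2$ of its value at $x$. On that ball, $|\xi^e|\lesssim1$, $|X|\gtrsim1$ and $|\partial_XX|\lesssim1$. By (B.5), also $|\partial_X^2\xi^e|\lesssim\epsilon$.

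**Step 3: A maximum principle.** Take $\psi$ and $c$ as in claim 2, and put $f_e=\langle\xi^e,\psi\rangle$. We have $|f_e|\le|\xi^e||R_P\psi|$. Applying (B.4) to $pf_e$ gives $|f_e|\lesssim\beta$ on all of $\partial B(c,t)$.

After decreasing $\varrho$, still with $\varrho\gtrsim1$, we have on $B(c,t)$
$$\partial_X^2|y-c|^2=2|X|^2+2\langle y-c,\partial_XX\rangle\ge|X|^2 .$$
So for some $0<\Lambda\lesssim\epsilon$, both functions $\pm f_e+\Lambda|y-c|^2$ have positive $\partial_X^2$. Neither can have an interior maximum. It follows that $|f_e|\lesssim\beta+\epsilon t^2$ on $B(c,t)$.

A unit vector in $\ker P^T$ is a combination of the $\xi^e$ with coefficients of absolute value at most $1$. Hence $|R_P\psi|\lesssim\beta+\epsilon t^2$ on $B(c,t)$.

**Step 4: The expansion.** The matrix $gR_P=gI-P\operatorname{adj}(P^TP)P^T$ is a polynomial of degree at most $2mN$. With $\iota$ ranging over multi-indices, define $b_\iota$ and $a_\iota$ by
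$$\frac{g(y)}{g(x)}R_{P(y)}=\sum_\iota b_\iota\Big(\frac{y-x}t\Big)^\iota,\qquad a_\iota(y)=\frac{g(x)}{g(y)}\Big(\frac{y-x}t\Big)^\iota .$$
This gives claim 1. By Step 3 and the Remez inequality, the polynomial $gR_P\psi/g(x)$ is $\lesssim\beta+\epsilon t^2$ on the cube $x+[-3t,3t]^m$. Repeated use of Markov's inequality bounds its Taylor coefficients, which gives claim 2. ∎

### B.4 Finding a new annihilator

Append $n\le m$ zero coordinates to $\phi$, $\psi_s$ and all annihilators. Let $e'_1,\dots,e'_n$ be the new coordinate vectors.

**Lemma B.4.** *Let $0<s,\lambda\le\eta\le1$ and $0<L\le1$, and let $S$ be a scale. Let $V(u)=[V_0(u),V_1(u)]$, where*

- *the columns of $V_0$ are annihilators of scale at least $\eta$;*
- *$V_1$ has fewer than $m$ columns, each an annihilator of scale at least $s$ plus a constant vector in the span of the $e_i'$.*

*Suppose that on a set $E\subset B_1$ with $|E|\ge\tau_0$,*
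$$\sigma_{\min}(V_0)\ge\eta,\qquad\sigma_{\min}(V)\ge\lambda,\qquad\mathbb E_\theta|R_{V(u)}\psi_S(u+S\theta)|^2\le S^4 .$$
*Then*
$$\kappa\ \lesssim\ \Xi:=\frac S{L\eta^2}+\frac L{\eta^2}+\frac{(L/s)^\nu}{\lambda S}+\frac\Delta{s\lambda S}.$$

*Proof.* By (B.3), we may assume that $\Xi$ is below any fixed threshold $\gtrsim1$.

**Step 1: Pass to polynomials.** Let $P=[P_0,P_1]=\Pi_LV$. By Lemma B.2 and Chebyshev's inequality, there is $E_1\subset E$ with $|E_1|\ge\tau_0/2$ on which
$$\|V-P\|\lesssim(L/s)^\nu,\qquad|V^T\phi|\lesssim\Delta/s,\qquad\operatorname{osc}P_0\lesssim L/\eta .$$
Since $\Xi$ is small, $\sigma_{\min}(P_0)\ge\eta/2$ and $\sigma_{\min}(P)\ge\lambda/2$ on $E_1$. Therefore, on $E_1$,
$$|\phi-R_P\phi|\le2|P^T\phi|/\lambda\lesssim S\Xi. \tag{B.6}$$
Any $\psi$ with $|\psi|\le1$ equals $Vz+R_V\psi$ with $|z|\le1/\lambda$. Hence, on $E_1$,
$$|R_P\psi|\le|R_V\psi|+\|V-P\|/\lambda. \tag{B.7}$$

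In each cube meeting $E_1$, choose $y_0\in E_1$. Multiply $P_0$ on the right by a constant invertible matrix of norm at most $2/\eta$ to make its columns orthonormal at $y_0$. This leaves $R_P$ unchanged. Rescale the cube and apply Lemma B.3 with $\epsilon\lesssim L/\eta^2$, $t=S/L$ and $\tau=\tau_0/C_1$, where $C_1$ is a large constant. The conditions $\epsilon\le1/2$ and $t\le\varrho$ hold because $\Xi$ is small.

These cubes have total volume at most $C$. Removing their exceptional sets leaves $E_2\subset E_1$ with $|E_2|\ge\tau_0/4$.

**Step 2: Localize.** At most $CS^{-m}$ balls of radius $S$ centered in $E_2$ are needed to cover $E_2$. So for some $x\in E_2$, the set $E_3=E_2\cap B(x,S)$ has measure at least $\tau_0S^m/C$, with $C$ independent of $C_1$.

Let $\chi(c)$ be the fraction of points $u\in\partial B(c,S)$ that satisfy $u\in E_3$ and $|R_{V(u)}\psi_S(c)|\le2S^2$. The function $\chi$ vanishes outside $B(x,2S)\cap B_2$. Chebyshev's inequality and Fubini's theorem give $\int\chi\ge\frac34|E_3|$. Put $F=\{\chi\ge\tau\}$. For $C_1$ large,
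$$\int_{E_3}\mathbb E_\theta1_F(u+S\theta)\,du\ \ge\ \int_F\chi\ \ge\ \tfrac34|E_3|-\tau|B(x,2S)|\ \gtrsim\ S^m. \tag{B.8}$$

**Step 3: Bound the margin.** Let $c\in F$. By (B.7) and $S\le\Xi$, we have $|R_P\psi_S(c)|\lesssim S\Xi$ on a fraction $\tau$ of $\partial B(c,S)$. Lemma B.3 gives
$$|b_\iota\psi_S(c)|\lesssim S\Xi+\frac L{\eta^2}\cdot\frac{S^2}{L^2}\lesssim S\Xi .$$
On $E_3\times F$ we can write
$$\langle\phi(u),\psi_S(c)\rangle=\Big\langle\frac{\phi(u)-R_{P(u)}\phi(u)}{S\Xi},\ S\Xi\,\psi_S(c)\Big\rangle+\sum_\iota\big\langle a_\iota(u)\phi(u),\ b_\iota\psi_S(c)\big\rangle .$$
By (B.6), this is a factorization with $\|a\|_\infty\lesssim1$ and $\|b\|_\infty\lesssim S\Xi$. Now (4.1), (B.8) and Lemma B.1 give $\mu S^m\lesssim(\Delta/S)\cdot S\Xi\cdot S^m$. That is, $\kappa\lesssim\Xi$. ∎

### B.5 Proof of Theorem 4.1

Let $n=\max\{1,\lfloor m/500\rfloor\}$, let $Z\lesssim1$ be the implied factor in Lemma B.4, and put
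$$\eta_0=\min\Big\{\frac\kappa{5Z},\ \frac1{D+m}\Big\}.$$
By (B.3), $\kappa\lesssim\eta_0$.

A *state* $(V_0,E,\eta)$ consists of a number $0<\eta\le\eta_0$, a matrix $V_0$ of annihilators of scale at least $\eta$, and a set $E\subset B_1$ on which $\operatorname{vol}V_0\ge\sqrt D\,\eta$. The columns have norm at most $1$, so each is at distance at least $\operatorname{vol}V_0$ from the span of the others. Hence $\sigma_{\min}(V_0)\ge\eta$ on $E$. We start with no columns, $E=B_1$ and $\eta=\eta_0$.

**Claim.** *Suppose that a state satisfies $\eta^{230n}\ge40e^{-\ell}$ and $(4D)^{-n}|E|\ge2\tau_0$. Then there is a state $(V_0',E',\eta^{131n^2})$ with $|E'|\ge(4D)^{-n}|E|$ and more than $n/2$ additional columns.*

*Proof of the claim.* Put $\omega=\eta^{65n}$ and $S_i=\eta^{12+4i}$ for $1\le i\le n$. Each $S_i\ge\eta^{16n}$ is a scale, and $\Delta\le\eta^{230n}$. We choose annihilators $v_i$ of scale $S_i$ in turn, shrinking $E$ each time.

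At step $i$, let $V_1$ have the columns $v_l+\omega^3e'_l$ for $l<i$. Put $V=[V_0,V_1]$, $S=S_i$ and $L=S/\eta^3$. The first two terms of $\Xi$ are at most $\eta$. We check that the other two are as well.

- If $i=1$, take $s=\lambda=\eta$. The third term is $\eta^{12\nu-17}\le\eta$, and the fourth is at most $\eta^{230n-18}\le\eta$.
- If $i\ge2$, then $m\ge500n$ and $\nu\ge214n$. For $z=(z_0,z_1)$ we have $|z_1|\le|Vz|/\omega^3$ and $|z_0|\le(|Vz|+\sqrt n\,|z_1|)/\eta$. Thus $\sigma_{\min}(V)\ge\omega^3\eta^2\ge\eta^{197n}$. Take $\lambda=\eta^{197n}$ and $s=S_{i-1}$, so that $L/s=\eta$. The third and fourth terms are each at most $\eta^n$.

Consequently $Z\Xi\le4Z\eta<\kappa$. By Lemma B.4, the inequality $\mathbb E_\theta|R_{V(u)}\psi_S(u+S\theta)|^2\le S^4$ holds only on a subset of $E$ of measure less than $\tau_0\le|E|/2$. At every other point of $E$,
$$S^4<\mathbb E_\theta|R_{V(u)}\psi_S(u+S\theta)|^2=\sum_{j\le D}\big(R_{V(u)}v_{S,j}(u)\big)_j\le\sum_{j\le D}|R_{V(u)}v_{S,j}(u)| .$$
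So one index $j$ satisfies $|R_Vv_{S,j}|\ge S^4/D\ge\omega$ on a subset of measure at least $|E|/(2D)$. Replace $E$ by this subset, and put $v_i=v_{S,j}$.

The vector $e_i'$ is orthogonal to $v_i$ and to all earlier columns. Appending $v_i+\omega^3e_i'$ therefore multiplies the volume by at least $\omega$. After $n$ steps, expanding the exterior product of the columns into mutually orthogonal terms gives
$$\omega^{2n}(\operatorname{vol}V_0)^2\le(\operatorname{vol}[V_0,V_1])^2=\sum_{J\subset\{1,\dots,n\}}\omega^{6(n-\#J)}\big(\operatorname{vol}[V_0,(v_i)_{i\in J}]\big)^2 .$$
The terms with $\#J\le n/2$ sum to at most $2^n\omega^{3n}(\operatorname{vol}V_0)^2$, which is at most half the left side. So at each point of $E$, some $J$ with $\#J>n/2$ satisfies
$$\operatorname{vol}[V_0,(v_i)_{i\in J}]\ge2^{-(n+1)/2}\omega^n\operatorname{vol}V_0\ge\omega^{2n}\sqrt D\,\eta\ge\sqrt D\,\eta^{131n^2}.$$
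A single $J$ works on at least a fraction $2^{-n}$ of $E$. This proves the claim. ∎

The claim cannot be applied $\lceil2D/n\rceil$ times, since that would give more than $D$ independent vectors in $\mathbb R^D$. Its measure condition holds throughout these applications, by the choice of $\tau_0$. So the condition on $\eta$ must fail after at most $2D/n$ of them. Thus
$$\eta_0^{\,H}<40e^{-\ell},\qquad\text{where } H=230n\,(131n^2)^{2D/n}.$$
This gives $\eta_0\le2e^{-\ell/H}$, and hence $\kappa\le\exp(CD^C-\ell/H)$ for some $C\ge1$.

Take the weighted geometric mean of this bound and (B.3), with weight $1/(CD^C)$ on the former. We obtain
$$\kappa\le C'\exp\Big(-\frac{\ell}{CD^CH}\Big).$$
Finally, $n\ge d/1250$ and $131n^2\le d^6$, so $H\le230n\,d^{15000D/d}$. Also $D^C\le C''d^{D/d}$, with $C''$ depending only on $d$. Since $\mu=20\delta\kappa$, Theorem 4.1 follows. ∎
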